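# Specialization without Disentanglement: Test-Time Training Is Nearly Bayes-Optimal under Superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time training (TTT) can improve in-distribution predictions using only data that the model has already seen. A recent explanation is that foundation models hold many sparse concepts in few dimensions, and that TTT frees capacity for the relevant ones. The existing guarantee for this mechanism assumes that the target is sparse on each neighborhood and that training finds the sparse solution. We show that neither assumption is needed, and that specialization recovers essentially all the accuracy lost to superposition. For random concept weights and *every* distribution of sparse concept vectors, refitting the last layer on $k$ greedily selected examples comes within $\varepsilon$ of the Bayes-optimal predictor that sees the true concepts and all training labels. Here $k$ is independent of the number of concepts and of the dataset size, and the width need only be logarithmic in the number of concepts. The result extends to arbitrary data streams and, up to a factor $4/3$, to logistic classification. For independent concepts $k$ is polynomial in the sparsity and in $1/\varepsilon$. In general, we prove that no method can make it polynomial in either.

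## 1 Introduction

Test-time training fits a separate model for each prediction, typically on a few examples retrieved from the training set (Bottou & Vapnik, 1992; Hardt & Sun, 2024). Hübotter et al. (2026) attribute its success to underparameterization. A model represents more concepts than it has dimensions, so no single linear head reads all of them correctly. A head trained for one test point has far fewer to get right.

Their theorem is conditional. It assumes that a few concepts explain the whole neighborhood of the test point, that the features can express this sparse explanation, that the local design is well conditioned, and that TTT solves a sparsity-constrained problem. These conditions contain much of what one would like to explain. Nor does the theorem compare TTT with the natural alternative, a much larger model. We therefore ask:

<p align="center"><i>Can a narrow model with TTT match a model wide enough to have no superposition at all?</i></p>

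**Setting: Sparse concepts in superposition.** We use the formalization of the linear representation hypothesis (LRH) by Hübotter et al. (2026). An input has a hidden $s$-sparse concept vector $\Phi(x)\in\mathbb R^{d_1}$, and the target is $\langle\Phi(x),w_\star\rangle$. The learner sees only features $\Psi(x)\in\mathbb R^{d_2}$ that approximately preserve inner products, with $d_2\ll d_1$. We take the weights $w_\star$ to be random, so that an optimal predictor exists. The frequencies, magnitudes and co-occurrences of concepts are arbitrary.

We find that **TTT at logarithmic width is nearly Bayes-optimal for every data distribution.**

- **How close? (§3)** TTT on $k$ examples has excess risk $O(s/\log^2k)$ plus the distortion of the features. A slower guarantee holds for every sequence of inputs, with no distribution at all.
- **When is it cheap? (§4)** With independent concepts, $k=O(s^2/\varepsilon)$ examples and a training set of size $O(d_1/\varepsilon)$ give risk $\varepsilon$. At the same width, a global head, local averaging and mixtures of $O(d_1)$ experts with unsupervised routing all fail.
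- **Why not always? (§5)** On some data, every method must read $\exp(\Omega(\varepsilon^{-1/3}))$ labels, and on other data $s^{\Omega(\log s)}$ labels.

## 2 Related work

**Theory of TTT.** The closest work is that of Hübotter et al. (2026). Under the local assumptions above, they obtain the fast rate $\sigma^2s\log(d_1/s)/k$ for arbitrary weights. Basu et al. (2023) assume local smoothness in feature space. Gozeten et al. (2025) and Wakayama (2026) study adaptation to a labeled prompt, the latter against a Gaussian benchmark built from the model's own features.

The selection rule that we analyze is SIFT (Hübotter et al., 2025), which is related to the local designs of Gramacy & Apley (2015). Its known guarantees assume that the target is linear in the features being used. Under superposition, the best such linear function may explain almost none of the variance. Garg et al. (2026) study the width at which concepts can be read by linear probes, one for each concept. Our learner has no probes and never estimates a dictionary.

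**Local learning and local linear algebra.** Backurs et al. (2020) ask for predictions from a number of labels independent of the complexity of the function class. They achieve this for Lipschitz functions in constant dimension. Inverses of well-conditioned sparse matrices are local (Demko et al., 1984). Andoni et al. (2019) solve well-conditioned diagonally dominant systems locally, and use tree-like graphs for lower bounds. Our systems have unbounded degrees and condition numbers. We replace the spectral gap by an average over test points, in the spirit of Lück (1994).

## 3 *How* close does specialization get to the optimum?

### 3.1 Model and algorithm

Let $x_0$ be the test point and $x_1,\dots,x_N$ the training inputs. Write $z_j=\Phi(x_j)$ and $\psi_j=\Psi(x_j)$. Unmarked vector norms are Euclidean, and $C_\sigma$ denotes a constant depending only on the noise level $\sigma>0$. Put $\gamma=1+\sigma^{-2}$.

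**Assumption 1 (LRH).** Every $\Phi(x)$ is $s$-sparse with $\|\Phi(x)\|\le1$. The labels are $y_j=\langle z_j,w_\star\rangle+\xi_j$, where $w_\star\sim\mathcal N(0,I)$ and $\xi_j\sim\mathcal N(0,\sigma^2)$ are independent of each other and of the inputs.

**Assumption 2 (Geometry).** For some $\eta\le1/(2\gamma)$, any $k+1$ of the inputs and any $b\in\mathbb R^{k+1}$ satisfy
$$\Big|\,\big\|\textstyle\sum_j b_j\psi_j\big\|^2-\big\|\sum_j b_jz_j\big\|^2\Big|\le\eta\Big(\big\|\textstyle\sum_j b_jz_j\big\|^2+\|b\|^2\Big).$$

Assumption 2 is a quantitative strengthening of Hypothesis 1 of Hübotter et al. (2026). It holds with $\eta=(k+1)\delta$ for any map $\Psi$, linear or not, that changes inner products by at most $\delta$.

It also holds with high probability for $\Psi=P\Phi$, where $P$ has independent $\mathcal N(0,1/d_2)$ entries and
$$d_2\ge C\eta^{-2}ks\log(ed_1).\tag{1}$$
Indeed, such a $P$ preserves the squared norms of all $(k+1)s$-sparse vectors up to a factor $1\pm\eta$ (Foucart & Rauhut, 2013, Theorem 9.2). One matrix then works for all datasets.

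For coefficients $a\in\mathbb R^N$ and an index set $K\subseteq[N]$, define
$$J_\Psi(a)=\Big\|\psi_0-\sum_ja_j\psi_j\Big\|^2+\sigma^2\|a\|^2,\qquad V_\Psi(K)=\min_{\operatorname{supp}a\subseteq K}J_\Psi(a).$$
Define $J_\Phi$ and $V_\Phi$ in the same way from the $z_j$.

**TTT procedure.**

1. Start from $K=\emptyset$. Repeat $\min(k,N)$ times: add the new index that makes $V_\Psi(K)$ smallest. This is SIFT without replacement.
2. Fit the head $\hat v=\arg\min_v\sum_{j\in K}(y_j-\langle\psi_j,v\rangle)^2+\sigma^2\|v\|^2$ and predict $\langle\psi_0,\hat v\rangle$.

The risk of a prediction $\hat f$ is $\mathbb E(\hat f-\langle z_0,w_\star\rangle)^2$. We write $R_{\rm TTT}$ for the risk of this procedure. We write $R_{\rm Bayes}$ for the least risk of any predictor that knows $z_0,\dots,z_N$ and all $N$ labels. It is attained by global ridge regression at width $d_1$.

### 3.2 Results

**Theorem 1 (TTT is nearly Bayes-optimal).** *Let Assumptions 1 and 2 hold, and let $x_0,\dots,x_N$ be exchangeable, for example i.i.d. from any distribution. For every $k\ge2$,*
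$$R_{\rm TTT}\le R_{\rm Bayes}+C_\sigma\Big(\frac{s}{\log^2k}+\eta\Big).$$
*Moreover, $R_{\rm Bayes}\le(1+\sigma^2)d_1/(N+1)$.*

By (1), excess risk $\varepsilon\in(0,1)$ is achieved for all distributions and all $N$ with
$$k=e^{O_\sigma(\sqrt{s/\varepsilon})},\qquad d_2=e^{O_\sigma(\sqrt{s/\varepsilon})}\log d_1 .$$
At fixed accuracy, the width is $d_1^{o(1)}$ as long as $s=o(\log^2d_1)$. The prediction is linear in the labels, so the same bound holds for any random $w_\star$ with $\mathbb E\,w_\star w_\star^\top\preceq I$ and any smaller noise.

The reason is a structural fact about sparse data (Lemma 8). For a typical test point, the Bayes prediction is close to a combination of labels whose coefficients have *bounded $\ell_1$ norm*. Such a combination can be subsampled and found greedily. Its quality depends only on inner products among a few examples, and superposition preserves those. The irrelevant concepts in these examples do not have to be fitted. They only have to cancel or average out.

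Exchangeability can be dropped at the price of a larger $k$. This covers arbitrary shifts in the input distribution, including concepts that disappear and return much later.

**Theorem 2 (Arbitrary streams).** *Fix any sequence $x_1,\dots,x_n$ satisfying Assumptions 1 and 2. In round $i$, the test point is $x_i$ and the training set consists of the earlier examples. If $\varepsilon\in(0,1)$ and $k\ge\exp\exp(C_\sigma\sqrt s/\varepsilon)$, then*
$$\frac1n\sum_{i=1}^n\big(R^{(i)}_{\rm TTT}-R^{(i)}_{\rm Bayes}\big)\le\varepsilon+8\gamma\eta .$$

For classification, let the labels instead be conditionally independent bits with $\mathbb P(y_j=1\mid w_\star)=\varsigma(\langle z_j,w_\star\rangle)$, where $\varsigma$ is the logistic function. Select $K$ as above with $\sigma^2=16/3$. Fit a Bayesian logistic head with prior $v\sim\mathcal N(0,I)$ on $K$, and output the posterior mean of $\langle\psi_0,v\rangle$. Risk still means squared error of the logit.

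**Theorem 3 (Classification).** *In this model, let the inputs be exchangeable and let Assumption 2 hold with $k\ge2$ and $k^2\eta^{1/4}\le1$. Then*
$$R^{\rm cls}_{\rm TTT}\le\tfrac43R^{\rm cls}_{\rm Bayes}+C\Big(\frac s{\log^2k}+k^2\eta^{1/4}\Big).$$

> **Takeaway 1.** Sparse concepts and faithful local geometry suffice. With access to its training set, a narrow model can nearly match a model of any size.

## 4 *When* is specialization cheap?

For i.i.d. inputs, let $\Sigma=\mathbb E\,\Phi(x)\Phi(x)^\top$, and let $\kappa(x,x')=\Phi(x)^\top\Sigma^+\Phi(x')$ be the kernel of least squares in concept space. Its mean-square Lebesgue constant $\Lambda$ is given by
$$\Lambda^2=\mathbb E_x\big(\mathbb E_{x'}|\kappa(x,x')|\big)^2.$$

Our example is the *attribute model*. An input consists of $s$ independent attributes $c_1,\dots,c_s\in[m]$, and $\Phi(x)=s^{-1/2}\sum_le_{(l,c_l)}$. There are $d_1=sm$ concepts and $m^s$ possible inputs.

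**Theorem 4 (Polynomial rate).** *For i.i.d. inputs under Assumptions 1 and 2,*
$$R_{\rm TTT}\le C_\sigma\Big(\frac{d_1}N+\frac{\Lambda^2}k+\eta\Big).$$
*In the attribute model, $\Lambda\le2s$ for any marginal distributions of the attributes.*

In that model, risk $\varepsilon$ is therefore attained with $N=O_\sigma(d_1/\varepsilon)$, $k=O_\sigma(s^2/\varepsilon)$ and $d_2=O_\sigma(s^3\varepsilon^{-3}\log d_1)$. We compare this with the three baselines that Hübotter et al. (2026) study experimentally.

**Proposition 5 (Baselines).** *Take uniform attributes and $\Psi=P\Phi$ for any fixed $P$ with $d_2=m^{o(1)}$. Fix integers $0\le q<s$ and let $m\to\infty$.*

*(a) Suppose each input is routed to one of at most $m^q$ linear heads by a rule independent of $w_\star$. The risk is at least $1-q/s-o(1)$, even if the heads are chosen knowing $w_\star$. The case $q=0$ is a global head.*

*(b) If $N=o(m^{q+1})$, any convex combination of training labels, with weights depending only on the inputs, has risk at least $(1-q/s)^2-o(1)$.*

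When $N=O(d_1)$, typically no training example shares more than one attribute with the test point. TTT assembles its prediction from examples that each cover a different attribute.

> **Takeaway 2.** TTT needs data in proportion to the number of concepts. Local averaging and unsupervised routing must cover combinations of concepts.

## 5 *Why* can neighborhoods not always be small?

The slow rate in Theorem 1 is not an artifact of greedy selection or of limited width. Call a learner *$k$-local* if it knows all the vectors $z_j$ but reads at most $k$ labels, possibly adaptively.

**Theorem 6 (Lower bounds).** *Under Assumption 1:*

*(a) Let $s=3$ and $\sigma=1$. For every $k\ge2$, there is an i.i.d. instance on which every $k$-local learner has risk at least $R_{\rm Bayes}+c/\log^3k$, where $c>0$ is universal.*

*(b) Let $h\ge4$ be even and $s=2^h-1$. There is an exchangeable instance with $R_{\rm Bayes}\le3\sigma^2$ on which every $k$-local learner has risk at least $1/5$ whenever*
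$$k\le\sigma^2\,2^{(h-1)(h-2)/2}=\sigma^2s^{(1/2-o(1))\log_2s}.$$

> **Takeaway 3.** At $s=3$ and $\sigma=1$, the worst-case neighborhood size lies between $e^{\Omega(\varepsilon^{-1/3})}$ and $e^{O(\varepsilon^{-1/2})}$. It is governed by how concepts are entangled, not by how many there are.

## 6 Conclusion

We have shown that specialization after generalization follows from sparsity and feature geometry. It requires no local simplicity and no implicit regularization, and it approaches the best possible risk.

Several limits remain. Our guarantees average over the concept weights and do not cover every fixed $w_\star$. They concern greedy selection, whereas nearest neighbors can be redundant (Hübotter et al., 2025). The worst-case values of $k$ are far larger than those used in practice. We do not know the exact exponent of $\log k$, whether the dependence on $s$ is quasi-polynomial, or whether the second exponential in Theorem 2 is necessary.

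# Appendices

## A Preliminaries

**Linear predictors.** Given the inputs, the predictor $\sum_ja_jy_j$ has risk $J_\Phi(a)$. We call $\|a\|_1$ its *weight*. By the ridge formula, TTT predicts $\sum_j\hat a_jy_j$, where $\hat a$ attains $V_\Psi(K)$. By Gaussian conditioning, the posterior variance of the target given the labels in $K$ is
$$V_\Phi(K)=z_0^\top\Big(I+\sigma^{-2}\sum_{j\in K}z_jz_j^\top\Big)^{-1}z_0=\max_{u\ne0}\frac{\langle z_0,u\rangle^2}{\|u\|^2+\sigma^{-2}\sum_{j\in K}\langle z_j,u\rangle^2}.\tag{2}$$
In particular, $R_{\rm Bayes}=\mathbb E\,V_\Phi([N])$.

**A polynomial filter.** For an integer $t\ge0$, we use the classical degree-$t$ polynomial (cf. Brakhage, 1987) defined by
$$p(\sin^2\theta)=\frac{\sin((2t+1)\theta)}{(2t+1)\sin\theta}=\frac{1+2\sum_{l=1}^t\cos2l\theta}{2t+1}.$$
It satisfies $p(0)=1$ and
$$x\,p(x)^2\le(2t+1)^{-2}\quad\text{on }[0,1].\tag{3}$$
All $t$ of its roots lie in $(0,1)$, so its coefficients alternate in sign. Their absolute values sum to $p(-1)\le T_t(3)\le6^t$, where $T_t$ is the Chebyshev polynomial. Put $g(x)=(1-p(x))/x$. The absolute coefficients of $g$ sum to at most $6^t-1$.

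**Normalizing concept frequencies.** Let the $n$ rows of $Z$ be concept vectors, so that $\|z_j\|_1\le\sqrt s$. Define
$$G=\sigma^2I+Z^\top Z,\qquad D=\operatorname{diag}\Big(\sigma^2+\sqrt s\sum_j|Z_{jc}|\Big)_{c},\qquad B=D^{-1/2}GD^{-1/2},\qquad W=Z^\top ZG^{-1}.$$
The matrix $D$ is a diagonal majorizer of the kind used by De Pierro (1995). Indeed, $\langle z_j,u\rangle^2\le\sqrt s\sum_c|Z_{jc}|u_c^2$, so $0\prec B\preceq I$.

With $\|\cdot\|_\infty$ denoting the largest absolute row sum, the definitions give
$$\|Z\|_\infty\le\sqrt s,\qquad\|D^{-1}G\|_\infty\le1,\qquad\|D^{-1}Z^\top\|_\infty\le1/\sqrt s.\tag{4}$$
Since $0\preceq W\preceq I$ and $\sigma^2W\preceq Z^\top Z$,
$$\operatorname{tr}(DW)\le\operatorname{tr}(Z^\top Z)+\sqrt s\sum_j\|z_j\|_1\le2sn.\tag{5}$$

## B Proofs

### B.1 TTT competes with every predictor of small weight

**Lemma 7.** *For fixed inputs satisfying Assumptions 1 and 2, we have $|J_\Phi(\hat a)-J_\Psi(\hat a)|\le6\gamma\eta$. Moreover, for every $a\in\mathbb R^N$,*
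$$J_\Phi(\hat a)\le J_\Phi(a)+(9+5\sigma^2)\frac{\|a\|_1^2}k+8\gamma\eta .$$

*Proof.* **Step 1: Changing spaces.** By Assumption 2, every $k$-sparse $a'$ satisfies
$$|J_\Psi(a')-J_\Phi(a')|\le\gamma\eta\,(1+J_\Phi(a')).\tag{6}$$
Also $\|\psi_j\|^2\le1+2\eta\le2$, so $J_\Psi(\hat a)\le J_\Psi(0)\le2$. Since $\gamma\eta\le\frac12$, (6) gives $J_\Phi(\hat a)\le5$, and then the first claim.

**Step 2: Subsampling.** We use Maurey's argument (Pisier, 1981). If $a=0$, take $a'=0$. Otherwise, average $k$ independent copies of $\|a\|_1\operatorname{sign}(a_j)e_j$, where $j$ is drawn with probability $|a_j|/\|a\|_1$. By the bias–variance decomposition, some outcome $a'$ has
$$J_\Phi(a')\le J_\Phi(a)+(1+\sigma^2)\|a\|_1^2/k.$$
This vector is $k$-sparse and $\|a'\|_1\le\|a\|_1$. Replacing it by $0$ if necessary, we may assume $J_\Phi(a')\le1$. Then $J_\Psi(a')\le J_\Phi(a')+2\gamma\eta$.

**Step 3: Greedy selection.** We follow Barron et al. (2008). Put $h_0=(\psi_0,0)$ and $h_j=(\psi_j,\sigma e_j)$. After $l$ selections, $V_\Psi(K)=\|r_l\|^2$, where $r_l$ is the component of $h_0$ orthogonal to the selected $h_j$. Let $\delta_l=\|r_l\|^2-J_\Psi(a')$, which is nonincreasing. Then
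$$\sum_ja'_j\langle r_l,h_j\rangle=\|r_l\|^2-\Big\langle r_l,\,h_0-\sum_ja'_jh_j\Big\rangle\ge\frac{\delta_l}2 .$$
If $\delta_l>0$, some unselected $j$ therefore has $|\langle r_l,h_j\rangle|\ge\delta_l/(2\|a\|_1)$. Hence $\delta_{l+1}\le\delta_l-\delta_l^2/A$ with $A=4(2+\sigma^2)\|a\|_1^2$. While the $\delta_l$ stay positive, their reciprocals grow by at least $1/A$ per step. Thus $J_\Psi(\hat a)\le J_\Psi(a')+A/k$, which is also immediate if $k\ge N$.

Adding the three steps proves the lemma. ∎

### B.2 Proof of Theorem 1

Fix $n$ inputs with concept matrix $Z$. Let $J_i(a)$ be the risk of predicting $\langle z_i,w_\star\rangle$ by $\sum_{j\ne i}a_jy_j$. Let $v_i=\min_aJ_i(a)\le1$.

**Lemma 8 (The Bayes predictor is local).** *For every integer $t\ge0$, there are leave-one-out coefficients $a^{(i)}$ with $\|a^{(i)}\|_1\le2\gamma6^t$ and*
$$\frac1n\sum_i\big(J_i(a^{(i)})-v_i\big)\le\frac{8\gamma^2s}{(2t+1)^2}.$$

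*Proof.* Let $M=ZZ^\top+\sigma^2I$ and $Q=M^{-1}$. For $b=e_i-a$ with $a_i=0$, we have $b^\top Mb=\sigma^2+J_i(a)$. Minimizing over $a$ gives
$$1/Q_{ii}=\sigma^2+v_i\le1+\sigma^2.\tag{7}$$

**Step 1: An approximate inverse of small weight.** With $Y=ZD^{-1/2}$, the Woodbury identity reads $Q=\sigma^{-2}(I-YB^{-1}Y^\top)$. Define the symmetric matrix
$$\tilde Q=\sigma^{-2}\big(I-Yg(B)Y^\top\big)=\sigma^{-2}\big(I-Z\,g(D^{-1}G)\,D^{-1}Z^\top\big).$$
By (4), each of its rows has $\ell_1$ norm at most $\sigma^{-2}6^t$.

**Step 2: The error is small on average.** Put $\Delta=\tilde Q-Q=\sigma^{-2}Yp(B)B^{-1}Y^\top$ and $\beta_i=(\Delta M\Delta)_{ii}$. Although $B^{-1}$ can be arbitrarily large, the identities $YB^{-1}=ZG^{-1}D^{1/2}$ and $Z^\top M=GZ^\top$ give
$$B^{-1}Y^\top MYB^{-1}=D^{1/2}WD^{1/2}.$$
Using $Y^\top Y\preceq B$, then (3), then (5), we obtain
$$\sum_i\beta_i=\sigma^{-4}\operatorname{tr}\big(p(B)Y^\top Yp(B)\,D^{1/2}WD^{1/2}\big)\le\frac{\operatorname{tr}(DW)}{\sigma^4(2t+1)^2}\le\frac{2sn}{\sigma^4(2t+1)^2}.\tag{8}$$

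**Step 3: Removing the test label.** Fix $i$ and let $q=\tilde Qe_i$. Then
$$q_i=Q_{ii}+\Delta_{ii},\qquad q^\top Mq=Q_{ii}+2\Delta_{ii}+\beta_i,$$
and $\Delta_{ii}^2\le Q_{ii}\beta_i$ by Cauchy–Schwarz.

If $\beta_i\le Q_{ii}/4$, then $q_i\ge Q_{ii}/2$, and we take $a^{(i)}=e_i-q/q_i$. Its weight is at most $2\gamma6^t$ by Step 1 and (7). Its excess risk is
$$\frac{q^\top Mq}{q_i^2}-\frac1{Q_{ii}}=\frac{Q_{ii}\beta_i-\Delta_{ii}^2}{Q_{ii}\,q_i^2}\le4(1+\sigma^2)^2\beta_i .$$
Otherwise we take $a^{(i)}=0$. Its excess risk is at most $1<4\beta_i/Q_{ii}\le4(1+\sigma^2)^2\beta_i$. Summing over $i$ and using (8) proves the lemma. ∎

*Proof of Theorem 1.* Apply Lemma 8 to the $n=N+1$ inputs. By exchangeability, the minimum of $J_i(a)-v_i$ over $\|a\|_1\le2\gamma6^t$ has the same expectation for every $i$. Lemma 7 then gives
$$R_{\rm TTT}-R_{\rm Bayes}\le\frac{8\gamma^2s}{(2t+1)^2}+4\gamma^2(9+5\sigma^2)\frac{36^t}k+8\gamma\eta .$$
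Take $t=\lfloor\log k/(2\log36)\rfloor$. Then $2t+1\ge\log k/(2\log36)$ and $36^t/k\le k^{-1/2}=O(1/\log^2k)$, which proves the first claim.

For the second claim, (7) gives
$$v_i=(\sigma^2+v_i)(1-\sigma^2Q_{ii})\le(1+\sigma^2)(ZG^{-1}Z^\top)_{ii}.$$
The last matrix has trace at most $d_1$. ∎

### B.3 Proof of Theorem 2

The trace argument (8) does not apply here, because each round has its own Gram matrix. Instead, we learn the error of the polynomial predictor online and then localize that second learner. Both are used only in the analysis.

**Lemma 9.** *For every stream and every $\varepsilon\in(0,\frac12]$, there are linear predictors that use only earlier labels, have weight at most $\exp\exp(C_\sigma\sqrt s/\varepsilon)$, and have average excess risk at most $42\varepsilon$.*

Theorem 2 follows by applying Lemma 9 with $\varepsilon/43$ and Lemma 7 in each round.

*Proof.* Let $Z_i,G_i,D_i,B_i$ be the matrices of Appendix A for the first $i$ inputs, and let $\hat w_i=\mathbb E[w_\star\mid y_1,\dots,y_i]$. This is a martingale with $\hat w_0=0$ and covariance at most $I$, and $\hat w_n$ has covariance $W$. The excess risk in round $i$ is the mean squared distance from the Bayes prediction $\langle z_i,\hat w_{i-1}\rangle$.

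Write $\|u\|_A^2=u^\top Au$, and set
$$t=\lceil\sqrt{\gamma s}/\varepsilon\rceil,\qquad L=6^t\sqrt s,\qquad\mu=\varepsilon/L^2,\qquad\Gamma=(s/\varepsilon)D_n^{-1}.$$
The coefficients may depend on future inputs, since Lemma 7 holds for every fixed $a$.

**Step 1: A first predictor.** Let $u_i=p(G_{i-1}D_{i-1}^{-1})z_i$. By (4), $\|u_i\|_1\le L$, and the predictor
$$\langle z_i-u_i,\hat w_{i-1}\rangle=z_i^\top g(D_{i-1}^{-1}G_{i-1})D_{i-1}^{-1}Z_{i-1}^\top\,y_{1:i-1}$$
has weight at most $6^t-1$.

Next, $D_{i-1}^{-1/2}u_i=p(B_{i-1})D_{i-1}^{-1/2}z_i$ and $D_n\succeq D_{i-1}$. Hence (3) gives
$$u_i^\top\Gamma u_i\le\frac s\varepsilon\cdot\frac{z_i^\top G_{i-1}^{-1}z_i}{(2t+1)^2}\le\frac{\varepsilon}{4(1+\sigma^2)}.\tag{9}$$
The residual $\rho_i=y_i-\langle z_i-u_i,\hat w_{i-1}\rangle$ has weight at most $L$. It equals $\langle u_i,\hat w_{i-1}\rangle+\iota_i$, where $\iota_i=y_i-\langle z_i,\hat w_{i-1}\rangle$ is a martingale difference of variance at most $1+\sigma^2$.

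**Step 2: Learning the missing term.** Let $H_i$ be diagonal with entries $\min\{2L|u_{ic}|,\,1/(4\Gamma_{cc})\}$. Then $\operatorname{tr}H_i\le2L^2$. Also $u_i^\top H_i^+u_i\le\frac12+4u_i^\top\Gamma u_i\le1$, so $u_iu_i^\top\preceq H_i$.

Starting from $\omega_0=0$, define
$$\omega_i=\omega_{i-1}+\Gamma\big[u_i(\rho_i-\langle u_i,\omega_{i-1}\rangle)-\mu H_i\omega_{i-1}\big].$$
This is the noisy gradient step $\omega_i=\omega_{i-1}-\Gamma\nabla\phi_i(\omega_{i-1})+\Gamma u_i\iota_i$ for
$$\phi_i(\omega)=\tfrac12\langle u_i,\omega-\hat w_{i-1}\rangle^2+\tfrac\mu2\|\omega\|_{H_i}^2 .$$
The function $\phi_i$ is nonnegative and convex, with Hessian at most $(1+\mu)H_i\preceq\frac12\Gamma^{-1}$. Evaluating it at $\omega-2\Gamma\nabla\phi_i(\omega)$ shows that $\|\nabla\phi_i(\omega)\|_\Gamma^2\le\phi_i(\omega)$.

Let $A_i=\mathbb E\|\omega_i-\hat w_i\|^2_{\Gamma^{-1}}$. The term $\Gamma u_i\iota_i-(\hat w_i-\hat w_{i-1})$ has conditional mean zero. Expanding the square and using convexity and (9),
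$$A_i\le A_{i-1}-\mathbb E\phi_i(\omega_{i-1})+2\,\mathbb E\phi_i(\hat w_{i-1})+\tfrac\varepsilon2+2\,\mathbb E\|\hat w_i-\hat w_{i-1}\|^2_{\Gamma^{-1}}.$$
Here $2\,\mathbb E\phi_i(\hat w_{i-1})\le\mu\operatorname{tr}H_i\le2\varepsilon$. The last terms sum to $2(\varepsilon/s)\operatorname{tr}(D_nW)$, which is at most $4\varepsilon n$ by (5). Since $A_0=0$,
$$\sum_i\mathbb E\phi_i(\omega_{i-1})\le7\varepsilon n.\tag{10}$$

**Step 3: Localizing the recursion.** We use a waveform relaxation (Lelarasmee et al., 1982). Let $\Theta_i=(1+\mu)\Gamma H_i$, a diagonal matrix with entries in $[0,1]$, and let
$$F_i(\omega)=\frac{\omega+H_i^+u_i(\rho_i-\langle u_i,\omega\rangle)}{1+\mu}.$$
Then $\omega_i=(I-\Theta_i)\omega_{i-1}+\Theta_iF_i(\omega_{i-1})$. Since $u_i^\top H_i^+u_i\le1$, the map $F_i$ contracts the seminorm $\|\cdot\|_{H_i}$ by a factor $1/(1+\mu)$.

Put $\omega^0_i=0$ for all $i$. For $r\ge1$, put $\omega^r_0=0$ and
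$$\omega_i^r=(I-\Theta_i)\omega^r_{i-1}+\Theta_iF_i(\omega^{r-1}_{i-1}).$$
Fix a coordinate. Denote its entries in $\omega_i^r-\omega_i$, in $F_i(\omega_{i-1}^{r-1})-F_i(\omega_{i-1})$, and in $\Theta_i$ by $\delta_i$, $f_i$ and $\theta_i$. Convexity gives $\delta_i^2\le(1-\theta_i)\delta_{i-1}^2+\theta_if_i^2$, which telescopes to $\sum_i\theta_i\delta_{i-1}^2\le\sum_i\theta_if_i^2$.

The matrix $\Gamma$ does not depend on $i$. We may therefore divide by its entry and sum over coordinates to get
$$\mathcal E_r:=\sum_i\|\omega^r_{i-1}-\omega_{i-1}\|_{H_i}^2\le(1+\mu)^{-2}\mathcal E_{r-1}.$$
By (10), $\mathbb E\,\mathcal E_0\le14\varepsilon n/\mu$. For $R=\lceil\mu^{-2}\rceil$ we have $(1+\mu)^{2R}\ge2/\mu$, so $\mathbb E\,\mathcal E_R\le7\varepsilon n$.

**Step 4: Risk and weight.** In round $i$, predict $\langle z_i-u_i,\hat w_{i-1}\rangle+\langle u_i,\omega_{i-1}^R\rangle$. The total excess risk is
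$$\sum_i\mathbb E\langle u_i,\omega^R_{i-1}-\hat w_{i-1}\rangle^2\le4\sum_i\mathbb E\phi_i(\omega_{i-1})+2\,\mathbb E\,\mathcal E_R\le42\varepsilon n .$$

The entries of $H_i^+u_i$ are at most $L'=1+4sL/(\varepsilon\sigma^2)$ in absolute value. Let $\ell_r$ be the largest weight of a coordinate of any $\omega_i^r$. Each such coordinate is a convex combination of $0$ and coordinates of the $F_j(\omega_{j-1}^{r-1})$. Hence $1+\ell_r\le(1+LL')(1+\ell_{r-1})$, with $\ell_0=0$. The final predictor has weight at most
$$L(1+LL')^R\le\exp\exp(C_\sigma\sqrt s/\varepsilon).\qquad∎$$

### B.4 Proof of Theorem 3

Write $R_{\rm Bayes}(\sigma^2)$ for the Bayes risk in the regression model with the same inputs.

**Step 1: A lower bound for any predictor.** We use the argument of Van Trees (1968). Given the inputs, let $\ell(w,y)$ be the joint log-density. For any predictor $\hat f$ of finite risk and any direction $u$, integration by parts in $w$ gives
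$$\mathbb E\big[(\hat f-\langle z_0,w_\star\rangle)\,\partial_u\ell\big]=\langle z_0,u\rangle.$$
Since $\varsigma'\le\frac14$, we have $\mathbb E(\partial_u\ell)^2\le\|u\|^2+\frac14\sum_j\langle z_j,u\rangle^2$. Cauchy–Schwarz and (2) yield
$$R^{\rm cls}_{\rm Bayes}\ge R_{\rm Bayes}(4)\ge\tfrac34R_{\rm Bayes}(16/3).\tag{11}$$

**Step 2: The surrogate model.** Suppose first that the logits are $\langle\psi_j,v\rangle$ with $v\sim\mathcal N(0,I)$. The negative log-posterior has Hessian $\mathcal H=I+\sum_{j\in K}\Omega_j\psi_j\psi_j^\top$, where $\Omega_j=\varsigma'(\langle\psi_j,v\rangle)$.

The variance inequality of Brascamp & Lieb (1976) bounds the posterior variance of $\langle\psi_0,v\rangle$ by the posterior mean of
$$\psi_0^\top\mathcal H^{-1}\psi_0=\min_{a\in\mathbb R^K}\Big(\big\|\psi_0-\textstyle\sum_ja_j\psi_j\big\|^2+\sum_ja_j^2/\Omega_j\Big).$$
Take $a=\hat a$ and average over the labels. Since $\eta\le2^{-8}$,
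$$\mathbb E[1/\Omega_j]=2+2e^{\|\psi_j\|^2/2}\le2+2e^{1/2+\eta}\le16/3 .$$
So the risk in the surrogate model is at most $J_\Psi(\hat a)\le2$.

**Step 3: Coupling the models.** Let $A$ and $A'$ be the Gram matrices of the $z_j$ and the $\psi_j$ for $j\in K\cup\{0\}$. Assumption 2 gives $\|A-A'\|_{\rm op}\le\eta(k+2)$, and hence $\|A^{1/2}-A'^{1/2}\|_{\rm op}^2\le\eta(k+2)$.

Generate both logit vectors by applying these square roots to one standard Gaussian vector. Generate both label vectors from the same uniform variables. Corresponding logits differ by at most $\sqrt{\eta(k+2)}$ in $L_2$, so the label vectors differ with probability at most $k\sqrt{\eta(k+2)}$.

The gradient of the log-posterior has posterior mean zero, so
$$\mathbb E[v\mid y]=\sum_{j\in K}\psi_j\,\mathbb E\big[y_j-\varsigma(\langle\psi_j,v\rangle)\mid y\big].$$
The prediction is therefore bounded by $2k$ in absolute value for every label vector. By Minkowski's inequality, the root risks in the two models differ by $O(k^2\eta^{1/4})$. Both are bounded, so the risks also differ by $O(k^2\eta^{1/4})$.

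Finally, Lemma 7 and Theorem 1 give $\mathbb EJ_\Psi(\hat a)\le R_{\rm Bayes}(16/3)+C(s/\log^2k+\eta)$. Combining this with (11) proves the theorem. ∎

### B.5 Proofs for Section 4

*Proof of Theorem 4.* Take $a_j=\kappa(x_0,x_j)/N$. Almost surely, $\mathbb E[\sum_ja_jz_j\mid x_0]=\Sigma\Sigma^+z_0=z_0$. Also $\mathbb E\kappa(x_0,x_1)^2=\operatorname{rank}\Sigma\le d_1$. Conditional independence given $x_0$ yields
$$\mathbb EJ_\Phi(a)\le(1+\sigma^2)d_1/N,\qquad\mathbb E\|a\|_1^2\le\Lambda^2+d_1/N.$$
Lemma 7 now gives the bound.

In the attribute model with marginals $\pi_l$, the function $\kappa$ is the reproducing kernel in $L_2$ of the additive functions $\sum_lf_l(c_l)$. The function
$$\sum_l\frac{\mathbf 1\{c_l=c'_l\}}{\pi_l(c_l)}-(s-1)$$
is additive in $x'$ and, by independence, reproduces every additive function. It therefore equals $\kappa(x,x')$, and $\mathbb E_{x'}|\kappa(x,x')|\le2s-1$. ∎

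*Proof of Proposition 5.* (a) Condition on the expert, and let $S$ be the conditional second-moment matrix of $z=\Phi(x)$. The best head has risk $\|(I-\Pi)S^{1/2}w_\star\|^2$, where $\Pi$ projects onto the range of $S^{1/2}P^\top$ and has rank at most $d_2$. Averaging over $w_\star$ and the expert, the risk is at least $1-\mathbb E\|\Pi z\|^2$.

Call an attribute value *heavy* for an expert if its conditional probability is at least $\theta=m^{-1/(2s)}$. Each attribute has at most $1/\theta$ heavy values per expert. By a union bound, an input has more than $q$ values that are heavy for its expert with probability at most
$$m^q\,2^s(\theta m)^{-(q+1)}\le2^sm^{-1/2}.$$

Split $z=z'+z''$ into its heavy and light parts. Then $\mathbb E\|z'\|^2\le q/s+o(1)$. By Cauchy–Schwarz, the conditional second-moment matrix of $z''$ is at most $\theta I$. Hence $\mathbb E\|\Pi z''\|^2\le d_2\theta=o(1)$, and $\mathbb E\|\Pi z\|^2\le q/s+o(1)$.

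(b) With probability at least $1-2^sN/m^{q+1}$, no training input shares more than $q$ attributes with $x_0$. On this event, $\langle z_0,z_0-\sum_ja_jz_j\rangle\ge1-q/s$ for all convex weights $a$. Thus $J_\Phi(a)\ge(1-q/s)^2$. ∎

### B.6 Proof of Theorem 6

As a function of $w_\star$, the likelihood of an adaptive learner's transcript is proportional to that of the labels it has read. Its posterior variance is therefore given by (2). So, given the inputs, its risk is at least $\min_{|K|\le k}V_\Phi(K)$. We bound this minimum by choosing a vector $u$ in (2).

**Part (a).** Let $t=\lceil\log_4k\rceil$ and $T=36t$. Take a finite 3-regular bipartite graph of girth above $4T+2$. It can be obtained as the bipartite double cover of a graph of Erdős & Sachs (1963). One side is the set of $d_1$ concepts. Each vertex $x$ on the other side is a *triple*, with $\Phi(x)=3^{-1/2}\sum_{c\sim x}e_c$. We also include the *singletons* $e_c$ as inputs.

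Set $N=(T^2+1)d_1$. Give each triple probability $T^2/N$ and each singleton probability $1/N$. Suppose the test point is the singleton $e_c$. Let $S_r$ be the sphere of radius $r$ around $c$, so that $|S_r|=3\cdot2^{r-1}$ for $1\le r\le2T$.

*Local learners.* Let $u=(-\frac12)^j$ on $S_{2j}$ for $0\le j\le t$, and $u=0$ elsewhere. Then $u_c=1$ and $\|u\|^2=1+\frac32t$. Every triple is orthogonal to $u$, except those in $S_{2t+1}$, whose squared inner product with $u$ is $4^{-t}/3$.

Let $n_{c'}$ count the training copies of $e_{c'}$. For every $|K|\le k$, the denominator in (2) is at most
$$\|u\|^2+\sum_{c'}n_{c'}u_{c'}^2+\tfrac13.$$
Its expectation is $2\|u\|^2+\frac13\le6t$. By Jensen's inequality, the conditional risk is at least $1/(6t)$.

*The Bayes predictor.* For $0\le j<T$, give each triple in $S_{2j+1}$ the total coefficient
$$3^{-1/2}(-\tfrac12)^j(1-j/T),$$
split equally among its training copies. There are fewer than $4^T$ such triples. By the Chernoff bound, all of them have at least $T^2/2$ copies, except with probability at most $4^Te^{-T^2/8}\le1/(3T)$.

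On this event, $\|a\|^2\le2/T$. The residual $e_c-\sum_ja_jz_j$ has entries of magnitude $2^{1-j}/(3T)$ on $S_{2j}$ for $1\le j\le T$, and vanishes elsewhere. Its squared norm is $2/(3T)$. Off the event we predict zero. So the conditional Bayes risk is at most $3/T=1/(12t)$.

The test point is a singleton with probability $1/(T^2+1)$, and the excess risk is nonnegative on triples. The overall excess risk is therefore at least $1/(12t(T^2+1))\ge c/\log^3k$.

**Part (b).** We use the dual polar graph $D_h(2)$. It is bipartite and distance-regular, with degree $s=2^h-1$ and diameter $h$. A vertex at distance $r$ from a given root has $c_r=2^r-1$ neighbors closer to the root and $b_r=2^h-2^r$ neighbors farther from it (Brouwer et al., 1989, Theorem 9.4.3).

Let one side be the concepts. Let the inputs be the vertices of the other side in uniformly random order, with $\Phi(x)=s^{-1/2}\sum_{c\sim x}e_c$.

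Let $\chi_r$ be the unit-norm indicator of the sphere $S_r$ around the test point, and let $A$ be the adjacency matrix divided by $\sqrt s$. Then
$$A\chi_r=\alpha_r\chi_{r-1}+\alpha_{r+1}\chi_{r+1},\qquad\alpha_r=\sqrt{b_{r-1}c_r/s}\quad(1\le r\le h),$$
with $\alpha_0=\alpha_{h+1}=0$. We have $\alpha_1=1$ and $\alpha_h^2=2^{h-1}$. For $1\le r<h$, we have $\alpha_r^2/\alpha_{r+1}^2\le\frac12\cdot\frac32=\frac34$. Also $|S_h|=\prod_{r=1}^hb_{r-1}/c_r=2^{h(h-1)/2}$.

Set $\theta_0=\theta_1=1$ and $\theta_{r+1}=-\alpha_r\theta_{r-1}/\alpha_{r+1}$ for $1\le r<h$. Define
$$\nu=\sum_{r\text{ even}}\theta_r\chi_r,\qquad u=\sum_{r\text{ odd}}\theta_r\chi_r .$$
Both vectors have squared norm at most $\sum_{j\ge0}(3/4)^j=4$. Since $h$ is even,
$$A\nu=0,\qquad Au=\chi_0+\alpha_h\theta_{h-1}\chi_h .$$

The first identity says that $z_0=-\sum_{j\ge1}\nu_jz_j$. Hence $R_{\rm Bayes}\le\sigma^2(\|\nu\|^2-1)\le3\sigma^2$.

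The second identity gives $\langle z_0,u\rangle=1$ and, for every training input,
$$\langle z_j,u\rangle^2\le\alpha_h^2/|S_h|=2^{-(h-1)(h-2)/2}.$$
For the stated range of $k$, the denominator in (2) is at most $5$. So every $k$-local learner has risk at least $1/5$. ∎
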